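\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Q}{\mathcal Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inte}{\operatorname{int}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{Exactly Solvable Noise for Risk-Sensitive Control on Positive Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-sensitive control on a proper cone reduces to a finite-dimensional recursion when the underlying deterministic problem has linear value functions and the log moment-generating function of the next state is affine in the state and input. We ask which noise models have the latter property, assuming exponential moments near the origin. The coefficient of the state and input, called the risk map, determines the recursion and the optimal policy. We show that every risk map extends holomorphically to a tube and satisfies a frequency-domain inequality of positive-real type. Our main result is a converse on arbitrary proper cones: every map satisfying this inequality and a sign condition is a locally uniform limit of risk maps. The state-independent part of the noise is not controlled in this limit. The closure of the class of risk maps is thereby determined, and even on the orthant it is larger than the L\'evy--Khintchine class. We then consider the positive-semidefinite cone of order at least two, with the mean dynamics of linear-quadratic-Gaussian control and a system matrix $[A~B]$ of full row rank. There, Gaussian noise is extremal. For every nonzero risk parameter, the Bellman recursion of any noise in the class dominates the Riccati recursion of the Gaussian model with the same state-dependent covariance.
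\end{abstract}

\section{Introduction}

The linear-quadratic regulator and several control problems for positive systems can be solved explicitly for a common reason: their value functions are linear on a cone \cite{Rantzer,PR,LB}. Al Ahdab and Leth \cite{AL} carried this idea over to stochastic problems with the entropic-risk criterion. They assume that the Bellman operator sends linear functions to affine functions, and they derive finite-horizon and time-average solutions from a recursion on the dual cone. They verify the assumption for Poisson, compound Poisson, inverse-Gaussian, and noncentral Wishart noise. The last case recovers linear-exponential-quadratic-Gaussian (LEQG) control \cite{Jacobson,Whittle}.

The reach of this theory depends on which noise models fit into it. In each of the examples above, the log moment-generating function of the next state has the form $\gamma(\lambda)+\psi(\lambda)^\top z$, where $z$ collects the state and input. We call such noise \emph{exactly solvable}, and we call $\psi$ its \emph{risk map}. The risk map determines the recursion and the policy, while $\gamma$ only adds a constant to the value. The question is therefore which maps $\psi$ can occur.

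In continuous time, the corresponding question is answered by L\'evy--Khintchine formulas, on the orthant in \cite{DFS} and on symmetric cones in \cite{CFMT,CKMT}. In discrete time with $\gamma=0$, the transition laws are infinitely divisible, and one obtains continuous-state branching processes \cite{Jirina}. Discrete-time models with a general $\gamma$ are known as compound autoregressive processes \cite{DGJ}. They need not be infinitely divisible, as the Wishart example shows. To our knowledge, their risk maps have not been characterized, even on the half-line.

We show that, up to approximation, the only constraints on $\psi$ are a sign condition and the inequality
\begin{equation}\label{eq:intro}
\psi(\lambda)-\Re\psi(\lambda+i\omega)\in\Pc^\ast\quad\text{for all frequencies }\omega,
\end{equation}
where $\Pc$ is the cone of state-input pairs. The scalar form of \eqref{eq:intro} is the classical ridge property of moment-generating functions \cite{LO}. That property does not by itself make a function the transform of a positive measure. However, it is known to govern the positivity of the coefficients of high powers of polynomials and power series \cite{DeAngelis,BE,TT,MS}. The closest result to ours is due to Bergweiler and Eremenko \cite{BE}, who use it to describe the limiting zero distributions of univariate polynomials with positive coefficients. We take from these works the idea of proving positivity by a saddle-point estimate. Here the estimate is needed for densities supported in an arbitrary cone, uniformly over an unbounded multidimensional domain and over all states, for maps with no prescribed form at infinity.

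The contributions are the following.
\begin{enumerate}
\item[(i)] Every risk map satisfies \eqref{eq:intro} on the whole tube over its domain (Proposition~\ref{prop:necessary}).
\item[(ii)] On arbitrary proper cones, \eqref{eq:intro} and the sign condition characterize the locally uniform limits of risk maps (Theorem~\ref{thm:main}). The approximating noise is constructed explicitly, and it reproduces the Bellman recursion to any accuracy over a given horizon (Corollary~\ref{cor:recursion}).
\item[(iii)] On the positive-semidefinite (PSD) cone of order at least two, with linear-quadratic mean dynamics of full row rank, LEQG gives a lower bound for every exactly solvable noise (Theorem~\ref{thm:psd} and Corollary~\ref{cor:psd}).
\item[(iv)] We give exactly solvable models for multinomial routing of a real-valued amount, with a sharp threshold, and on the duals of proper hyperbolicity cones (Section~\ref{sec:examples}).
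\end{enumerate}
We do not decide which maps satisfying \eqref{eq:intro} are realized without approximation, and we give no bound on the offset $\gamma$ needed in (ii).

\section{Notation and Preliminaries}

A cone is proper if it is closed, convex, pointed, and has nonempty interior. The dual of a cone $\mathcal K$ is $\mathcal K^\ast$, and $y\geq_{\mathcal K}x$ means $y-x\in\mathcal K$. We write $\mathbb S^n_{\geq}$ for the PSD cone and $\succeq$ for its order. Spaces of symmetric matrices carry the trace inner product. For $\theta\neq0$, the entropic risk of a random variable $\mathsf y$ is $\mathcal R_\theta(\mathsf y)=\theta^{-1}\log\mathbb E[e^{\theta\mathsf y}]$.

Throughout, $\X\subset\R^n$ and $\Pc\subset\R^d$ are proper cones. A \emph{risk domain} is an open convex set $\Oc\subseteq\R^n$ such that $0\in\Oc$ and $\Oc-\X^\ast\subseteq\Oc$. The \emph{tube} over $\Oc$ is $\Oc+i\R^n$. Holomorphic functions on the tube are determined by their values on $\Oc$.

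We use the following results of \cite[Sec.~III]{AL}. Consider a control problem with state in $\X$ and nonnegative stage cost. Suppose that the Bellman operator maps $\lambda^\top x$ to $\Gamma_\theta(\lambda)+\Phi_\theta(\lambda)^\top x$, with the minimum attained by a Borel rule, for every $\lambda\in\X^\ast$ at which it is finite for all $x$. This is the \emph{affine Bellman property}, and the set of these $\lambda$ is the \emph{effective domain}. Then $\Phi_\theta$ is order preserving. As long as the recursion
\begin{equation}\label{eq:rec}
\lambda_0=0,\qquad\lambda_{k+1}=\Phi_\theta(\lambda_k)
\end{equation}
is defined, the optimal $k$-stage value satisfies $J_k(x)-J_k(0)=\lambda_k^\top x$. Suppose also that $\Gamma_\theta$ and $\Phi_\theta$ are continuous and that $\bar\lambda\geq_{\X^\ast}\Phi_\theta(\bar\lambda)$ for some $\bar\lambda$ in the effective domain. Then $\lambda_k$ increases to the smallest fixed point $\lambda_\star$, and the optimal time-average cost is $\Gamma_\theta(\lambda_\star)$, attained by a stationary policy. The proof of this last statement evaluates the Bellman operator only at vectors between $0$ and $\bar\lambda$.

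\section{Problem Formulation and Solution}

We first define exactly solvable noise and state the frequency-domain condition. We then prove its necessity, its sufficiency up to approximation, and the consequence for the Bellman recursion.

\subsection{Problem Setup and Assumptions}

\begin{definition}\label{def:affine}
A Markov kernel $P$ from $\Pc$ to $\X$ is \emph{affine} on a risk domain $\Oc$ if there are maps $\gamma:\Oc\to\R$ and $\psi:\Oc\to\R^d$ such that
\begin{equation}\label{eq:affine}
\log\int_\X e^{\lambda^\top y}P(dy\mid z)=\gamma(\lambda)+\psi(\lambda)^\top z,\qquad\lambda\in\Oc,\ z\in\Pc.
\end{equation}
We call $\psi$ the \emph{risk map} and $\gamma$ the \emph{offset}.
\end{definition}

It suffices to know \eqref{eq:affine} on a nonempty open convex subset $\mathcal V$ of $\X^\ast$. The integral is then finite on the risk domain $\mathcal V-\X^\ast$, and the identity extends to that set by analyticity. Thus Definition~\ref{def:affine} can be checked at a single risk-averse parameter $\theta>0$.

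The next assumption is the condition of \cite{PR} under which the deterministic problem has linear value functions. It is used only in statements about control.

\begin{assumption}\label{ass:control}
The elements of $\Pc$ are the admissible pairs $z=(x,u)$, and the projection of $\Pc$ onto $x$ is $\X$. The stage cost is $c^\top z$ with $c\in\inte\Pc^\ast$. For each $\eta\in\Pc^\ast$ there is $\mathcal E(\eta)\in\X^\ast$ such that
\[
\min_{u:(x,u)\in\Pc}\eta^\top(x,u)=\mathcal E(\eta)^\top x,\qquad x\in\X,
\]
and the minimum is attained by a Borel rule.
\end{assumption}

The map $\mathcal E$ is order preserving and concave, and hence continuous on $\inte\Pc^\ast$. Let the next state have law $P(\cdot\mid z)$, where $P$ is affine on $\Oc$. For $\theta\ne0$ and $\lambda\in\X^\ast$ with $\theta\lambda\in\Oc$, we have $\psi(\theta\lambda)/\theta\in\Pc^\ast$, and the Bellman operator is given by
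\begin{equation}\label{eq:Phi}
\Phi_\theta(\lambda)=\mathcal E\bigl(c+\psi(\theta\lambda)/\theta\bigr),\qquad\Gamma_\theta(\lambda)=\gamma(\theta\lambda)/\theta .
\end{equation}
The minimizing rule depends on the noise only through $\psi$.

Definition~\ref{def:affine} requires affinity for each input, whereas the affine Bellman property requires it only after minimization. The following proposition explains why we study the former. For $\theta>0$, the latter places no restriction on $\Phi_\theta$ beyond order preservation. The construction is in the spirit of minimax representations of monotone maps \cite{Kolokoltsov}.

\begin{proposition}\label{prop:any}
Let $\theta>0$. Every order-preserving Borel map $\Phi:\X^\ast\to\X^\ast$ equals $\Phi_\theta$ for some control problem on $\X$ with nonnegative stage cost and the affine Bellman property.
\end{proposition}
\begin{proof}
Let $\varrho$ be the probability density on $\X$ proportional to $(1+\|y\|)^{-n-2}$, and let $\bar y$ be its mean. Its log moment-generating function $k(\mu)$ is finite exactly when $\mu\in-\X^\ast$, and $k(\mu)\geq\mu^\top\bar y$ by Jensen's inequality. Take inputs $u\in\X^\ast$, let the next state $\mathsf y$ have density proportional to $e^{-\theta u^\top y}\varrho(y)$, and set
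\[
\ell(x,u)=\Phi(u)^\top x+\bar y^\top u+k(-\theta u)/\theta\geq0 .
\]
Then $\mathcal R_\theta(\ell(x,u)+\lambda^\top\mathsf y)=\Phi(u)^\top x+\bar y^\top u+k(\theta(\lambda-u))/\theta$. This is infinite unless $u\geq_{\X^\ast}\lambda$. In that case it is at least $\Phi(\lambda)^\top x+\bar y^\top\lambda$, with equality at $u=\lambda$.
\end{proof}

We now state the condition that describes risk maps.

\begin{definition}\label{def:ridge}
Let $\Oc$ be a risk domain. A map $\psi:\Oc\to\R^d$ is a \emph{ridge map} if
\begin{enumerate}
\item[(R1)] $\psi(0)=0$ and $-\psi(-\mu)\in\Pc^\ast$ for every $\mu\in\X^\ast$;
\item[(R2)] $\psi$ extends holomorphically to the tube over $\Oc$, and \eqref{eq:intro} holds for all $\lambda\in\Oc$ and $\omega\in\R^n$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:levy}
The risk maps of the Poisson, compound Poisson, and inverse-Gaussian models in \cite{AL} have the L\'evy--Khintchine form
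\begin{equation}\label{eq:levy}
\psi(\lambda)=M^\top\lambda+\int_\X(e^{\lambda^\top y}-1)\,\nu(dy),
\end{equation}
where $M\Pc\subseteq\X$ and $\nu$ is a $\Pc^\ast$-valued measure. The left-hand side of \eqref{eq:intro} equals $\int e^{\lambda^\top y}(1-\cos\omega^\top y)\,\nu(dy)$, so these are ridge maps. They also satisfy $D^2\psi(0)[\lambda,\mu]\in\Pc^\ast$ for $\lambda,\mu\in\X^\ast$. On the orthant, this says that the state-dependent part of the noise has no negative correlations.
\end{example}

\begin{lemma}\label{lem:order}
If $\psi$ is a ridge map and $z\in\Pc$, then $g=z^\top\psi$ is convex, and $g(\lambda-\mu)\leq g(\lambda)$ for $\lambda\in\Oc$ and $\mu\in\X^\ast$.
\end{lemma}
\begin{proof}
We have $0\leq g(\lambda)-\Re g(\lambda+i\tau\omega)=\frac{\tau^2}{2}D^2g(\lambda)[\omega,\omega]+O(\tau^4)$, so $g$ is convex. For small $\tau>0$, convexity and (R1) give
\[
g(\lambda-\mu)\leq(1-\tau)g\bigl(\lambda/(1-\tau)\bigr)+\tau g(-\mu/\tau)\leq(1-\tau)g\bigl(\lambda/(1-\tau)\bigr).
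\]
Letting $\tau\to0$ proves the second claim.
\end{proof}

\subsection{Necessity}

A moment-generating function may have complex zeros, so $\gamma$ need not extend to the tube. The risk map always does.

\begin{proposition}\label{prop:necessary}
The risk map of a kernel that is affine on $\Oc$ is a ridge map on $\Oc$.
\end{proposition}
\begin{proof}
The left-hand side of \eqref{eq:affine} is zero at $\lambda=0$ and nonpositive for $\lambda\in-\X^\ast$. Scaling $z$ gives (R1).

Fix $z\in\Pc$. For $t\geq0$, the function $L_t(\zeta)=\int e^{\zeta^\top y}P(dy\mid tz)$ is holomorphic on the tube and positive on $\Oc$. By \eqref{eq:affine},
\begin{equation}\label{eq:roots}
L_{1/k}^{\,k}=L_0^{\,k-1}L_1,\qquad k=1,2,\ldots,
\end{equation}
on $\Oc$, and hence on the tube. The ring of holomorphic germs at any point has unique factorization. Let an irreducible germ occur with multiplicities $m_0$ in $L_0$ and $m_1$ in $L_1$. By \eqref{eq:roots}, every positive integer $k$ divides $m_1-m_0$, so $m_1=m_0$. Therefore $L_1/L_0$ extends to a holomorphic function without zeros.

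The tube is convex, so $L_1/L_0=e^g$ with $g$ holomorphic and $g=z^\top\psi$ on $\Oc$. It follows that $L_t=L_0e^{tg}$ on the tube. Since $|L_t(\lambda+i\omega)|\leq L_t(\lambda)$,
\[
|L_0(\lambda+i\omega)|\,e^{t\Re g(\lambda+i\omega)}\leq L_0(\lambda)\,e^{tg(\lambda)} .
\]
Letting $t\to\infty$ gives $\Re g(\lambda+i\omega)\leq g(\lambda)$ wherever $L_0(\lambda+i\omega)\neq0$. These points are dense, so the inequality holds everywhere. Finally, $\Pc$ spans $\R^d$, so $\psi$ itself extends, and (R2) holds.
\end{proof}

\subsection{Realization of Ridge Maps}

The converse rests on the following positivity lemma, proved in the Appendix.

\begin{lemma}\label{lem:saddle}
Let $\Oc\subseteq\R^n$ be open and convex with $0\in\Oc$. Let $h$ be holomorphic on the tube and real on $\Oc$, with $h(0)=0$. Write $H_\lambda$ for its Hessian at $\lambda\in\Oc$ and $|\omega|_\lambda^2=\omega^\top H_\lambda\omega$. Suppose that $h(\lambda)\to\infty$ at every boundary point of $\Oc$, and that $H_\lambda\succeq c_0(1+\|\lambda\|)^{-2}I$ for some $c_0>0$. Suppose also that there is $a\in(0,1]$ such that, for all $\lambda\in\Oc$,
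\begin{align}
\bigl|h(\lambda+i\omega)-h(\lambda)-i\nabla h(\lambda)^\top\omega+\tfrac12|\omega|_\lambda^2\bigr|&\leq|\omega|_\lambda^3/a&&\text{if }|\omega|_\lambda\leq a,\label{eq:H1}\\
h(\lambda)-\Re h(\lambda+i\omega)&\geq a\log(1+|\omega|_\lambda^2)&&\text{for all }\omega\in\R^n.\label{eq:H2}
\end{align}
Then there is $t_0$, depending only on $n$ and $a$, such that for every real $t\geq t_0$,
\begin{equation}\label{eq:density}
f(y)=(2\pi)^{-n}\int_{\R^n}e^{th(i\omega)-i\omega^\top y}\,d\omega
\end{equation}
is a probability density with $\int e^{\lambda^\top y}f(y)\,dy=e^{th(\lambda)}$ for all $\lambda\in\Oc$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\X$ and $\Pc$ be proper cones, let $\Oc$ be a risk domain, and let $\psi:\Oc\to\R^d$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\psi$ is a ridge map.
\item[(ii)] For every compact $\Q\subset\Oc$ and every $\varepsilon_0>0$, there is a kernel from $\Pc$ to $\X$, affine on a risk domain $\widetilde\Oc\supset\Q$, whose risk map $\widetilde\psi$ satisfies $\|\widetilde\psi-\psi\|\leq\varepsilon_0$ on $\Q$.
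\end{enumerate}
The kernel in (ii) can be chosen with the densities \eqref{eq:density}, the risk map \eqref{eq:psitilde} below, and the offset $z_0^\top\widetilde\psi$ for some $z_0\in\Pc$.
\end{theorem}

\begin{proof}
We first prove (ii)$\Rightarrow$(i). Let $\Q_k$ be compact convex neighborhoods of $0$ whose interiors increase to $\Oc$, and let $\psi_k$ be risk maps with $\|\psi_k-\psi\|\leq1/k$ on $\Q_k$. By Proposition~\ref{prop:necessary}, each $\psi_k$ is a ridge map, so (R1) passes to the limit. Fix $z\in\Pc$. The functions $F_k=\exp(z^\top\psi_k)$ have no zeros, and $|F_k(\lambda+i\omega)|\leq F_k(\lambda)$. Hence they are eventually bounded on each compact subset of the tube. By the theorems of Montel and Hurwitz, a subsequence converges locally uniformly to a holomorphic function $F$ without zeros. We have $F=\exp(z^\top\psi)$ on $\Oc$ and $|F(\lambda+i\omega)|\leq F(\lambda)$. Taking the logarithm gives (R2).

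We prove (i)$\Rightarrow$(ii) in five steps. Fix $p\in\inte\Pc^\ast$, and let $\mathcal B=\{z\in\Pc:p^\top z=1\}$, which is compact.

\emph{Step 1: A polyhedral domain.} Choose a polytope $\Q_1\subset\Oc$ whose interior contains $\Q\cup\{0\}$. Fix $e\in\inte\X^\ast$ and $\bar x\in\inte\X$. Set $S=I+\delta e\bar x^\top$, where $\delta>0$ is so small that
\[
S\Q_1\subset\Oc,\qquad\|\psi(S\lambda)-\psi(\lambda)\|\leq\varepsilon_0/2\quad\text{for }\lambda\in\Q .
\]
The matrix $S$ is invertible and maps $\X^\ast\setminus\{0\}$ into $\inte\X^\ast$. Cover a compact base of $\X^\ast$ by finitely many cubes inside the open convex cone $S^{-1}\inte\X^\ast$. Their conic hull is a proper polyhedral cone $\mathcal C\supseteq\X^\ast$ with $S(\mathcal C\setminus\{0\})\subset\inte\X^\ast$. Define
\[
\widetilde\Oc=\inte(\Q_1-\mathcal C)=\{\lambda:\ s_j(\lambda):=1-v_j^\top\lambda>0,\ j=1,\ldots,m\}.
\]
This is a risk domain containing $\Q$. Since $-\X^\ast\subset\widetilde\Oc$, each $v_j$ lies in $\X$. Since $\mathcal C$ is pointed, the $v_j$ span $\R^n$.

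Write $R=1+\|\lambda\|$. We claim that there are $r>0$ and a compact set $\Q_2\subset\Oc$ such that
\begin{equation}\label{eq:room}
S(\lambda+\eta)\in\Q_2-\X^\ast\qquad\text{for }\lambda\in\widetilde\Oc,\ \eta\in\R^n,\ \|\eta\|\leq rR .
\end{equation}
Let $\Q_2\subset\Oc$ be a compact neighborhood of $S\Q_1$. Write $\lambda=q-\mu$ with $q\in\Q_1$ and $\mu\in\mathcal C$, and split $\eta=\eta_1+\eta_2$ with $\eta_1=\eta/(1+\|\mu\|)$. Then $\|\eta_1\|\leq Cr$ and $\|\eta_2\|\leq Cr\|\mu\|$, where $C$ depends only on $\Q_1$. For small $r$, we have $S(q+\eta_1)\in\Q_2$. We also have $S(\mu-\eta_2)\in\X^\ast$, because $S$ maps the unit vectors of $\mathcal C$ to a compact subset of $\inte\X^\ast$. This proves \eqref{eq:room}.

In the remaining steps, $C$ and $c$ denote positive constants that do not depend on $\lambda$, $\omega$, or $z\in\mathcal B$.

\emph{Step 2: Estimates for the given map.} For $z\in\mathcal B$, let $g(\zeta)=z^\top\psi(S\zeta)$. Fix $\lambda\in\widetilde\Oc$. By \eqref{eq:room}, (R2), and Lemma~\ref{lem:order}, $g$ is holomorphic with $\Re g\leq C$ on the complex ball of radius $rR$ about $\lambda$. Convexity gives $g(\lambda)\geq\nabla g(0)^\top\lambda\geq-CR$. The Borel--Carath\'eodory inequality, applied on complex lines through $\lambda$, yields $|g-g(\lambda)|\leq CR$ on the ball of radius $rR/2$.

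Put $G=D^2g(\lambda)[\omega,\omega]$. Let $E_g$ be the error of the second-order Taylor expansion of $g(\lambda+i\omega)$ at $\omega=0$. Cauchy's estimates give
\begin{equation}\label{eq:g}
0\leq G\leq C\|\omega\|^2/R\quad\text{for all }\omega,\qquad|E_g|\leq C\|\omega\|^3/R^2\quad\text{for }\|\omega\|\leq rR/4 .
\end{equation}
In addition, $\Delta_g:=g(\lambda)-\Re g(\lambda+i\omega)\geq0$ by (R2).

\emph{Step 3: A regularizing noise.} For $\Re s>0$, let $w(s)=1-s^{3/4}-\log s$, and define
\[
\kappa(\lambda)=\sum_{j=1}^mw(s_j(\lambda)).
\]
This is the log moment-generating function of independent exponential and tempered stable jumps along the $v_j$. For $s>0$ and $\tau\in\R$, write $\alpha(s)=1+s^{3/4}$. Then
\[
\tfrac3{16}\frac{\alpha(s)}{s^2}\leq w''(s)\leq\frac{\alpha(s)}{s^2},\qquad|w'''(s+i\tau)|\leq\frac{2\alpha(s)}{s^3},\qquad w(s)-\Re w(s+i\tau)\geq c\,\alpha(s)\log\Bigl(1+\frac{\tau^2}{s^2}\Bigr).
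\]
The first two bounds follow by differentiation. For the third, the logarithm in $w$ contributes $\frac12\log(1+\tau^2/s^2)$. For the power, $\Re(1+i\tau)^{3/4}-1$ is a positive multiple of $\int_0^\infty e^{-y}(1-\cos\tau y)y^{-7/4}dy$. It is thus positive for $\tau\neq0$, of order $\tau^2$ near $0$, and of order $|\tau|^{3/4}$ at infinity. Hence it is at least $c\log(1+\tau^2)$, and scaling gives the bound.

Put $K=D^2\kappa(\lambda)[\omega,\omega]$, and define $E_\kappa$ and $\Delta_\kappa$ as for $g$. With $\alpha_j=\alpha(s_j)\geq1$ and $\tau_j=v_j^\top\omega/s_j$, the quantity $K$ is comparable to $\sum_j\alpha_j\tau_j^2$. We have $\alpha_j|\tau_j|^3\leq(\alpha_j\tau_j^2)^{3/2}$ and $\alpha_j\log(1+\tau_j^2)\geq\log(1+\alpha_j\tau_j^2)$. Moreover, $s_j\leq CR$ gives $w''(s_j)\geq cR^{-5/4}$, and the $v_j$ span $\R^n$. Consequently, for all $\omega$,
\begin{equation}\label{eq:kappa}
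|E_\kappa|\leq CK^{3/2},\qquad\Delta_\kappa\geq c\log(1+K),\qquad K\geq cR^{-5/4}\|\omega\|^2 .
\end{equation}
Choose $\varepsilon\in(0,1]$ with $\varepsilon|\kappa|\,\|p\|\leq\varepsilon_0/2$ on $\Q$, and set
\begin{equation}\label{eq:psitilde}
\widetilde\psi(\lambda)=\psi(S\lambda)+\varepsilon\kappa(\lambda)\,p .
\end{equation}
Then $\|\widetilde\psi-\psi\|\leq\varepsilon_0$ on $\Q$. From now on, the constants may depend on $\varepsilon$.

\emph{Step 4: Verification of Lemma~\ref{lem:saddle}.} For $z\in\mathcal B$, let $h=z^\top\widetilde\psi=g+\varepsilon\kappa$, so that $h(0)=0$ and $|\omega|_\lambda^2=G+\varepsilon K$. Since $g\geq-CR$ and $w(s)\to\infty$ as $s\to0$, we have $h\to\infty$ at the boundary of $\widetilde\Oc$. The lower bound on the Hessian follows from \eqref{eq:kappa}.

By \eqref{eq:kappa}, $\|\omega\|\leq CR^{5/8}|\omega|_\lambda$. If $|\omega|_\lambda$ is below a small constant, then $\|\omega\|\leq rR/4$, and \eqref{eq:g} gives
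\[
|E_g|\leq CR^{15/8-2}|\omega|_\lambda^3\leq C|\omega|_\lambda^3 .
\]
Also $|E_\kappa|\leq C|\omega|_\lambda^3$. This proves \eqref{eq:H1}.

The left-hand side of \eqref{eq:H2} is $\Delta_g+\varepsilon\Delta_\kappa$, and both terms are nonnegative. Let $c_1\leq r/4$ be a small positive constant. We distinguish three cases.
\begin{enumerate}
\item[(a)] If $G\leq\varepsilon K$, then $|\omega|_\lambda^2\leq2K$, and \eqref{eq:H2} follows from the bound on $\Delta_\kappa$.
\item[(b)] If $G>\varepsilon K$ and $\|\omega\|\leq c_1R^{3/4}$, then \eqref{eq:g} and \eqref{eq:kappa} give $|E_g|\leq Cc_1R^{-5/4}\|\omega\|^2\leq Cc_1G$. Fix $c_1$ so that this is at most $G/4$. Then $\Delta_g\geq G/2-|E_g|\geq G/4\geq|\omega|_\lambda^2/8$.
\item[(c)] If $G>\varepsilon K$ and $\|\omega\|>c_1R^{3/4}$, then $R^{5/4}\leq C\|\omega\|^{5/3}$, so $K\geq c\|\omega\|^{1/3}$. Hence $|\omega|_\lambda^2\leq2G\leq C\|\omega\|^2\leq CK^6$. It follows that $\log(1+|\omega|_\lambda^2)\leq C\log(1+K)\leq C\Delta_\kappa$.
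\end{enumerate}
Thus \eqref{eq:H1} and \eqref{eq:H2} hold with one constant $a$ for all $z\in\mathcal B$.

\emph{Step 5: The kernel.} Let $t_0>0$ be given by Lemma~\ref{lem:saddle}, and choose $z_0\in\Pc$ with $p^\top z_0=t_0$. For $z\in\Pc$, set $t=p^\top(z+z_0)\geq t_0$. Apply the lemma with this $t$ and with the function $h$ associated with $(z+z_0)/t\in\mathcal B$. We obtain a probability density $f(\cdot\mid z)$ such that
\[
\log\int e^{\lambda^\top y}f(y\mid z)\,dy=(z+z_0)^\top\widetilde\psi(\lambda),\qquad\lambda\in\widetilde\Oc .
\]
By \eqref{eq:density}, \eqref{eq:H2}, and dominated convergence, $f$ is jointly continuous in $(y,z)$, so it defines a Markov kernel.

It remains to locate its support. For $\mu\in\X^\ast$ and $s\geq0$, (R1) gives $g(-s\mu)\leq0$. Since $v_j\in\X$, we also have $\kappa(-s\mu)\leq0$. Hence $\int e^{-s\mu^\top y}f(y\mid z)\,dy\leq1$ for all $s\geq0$, which forces $\mu^\top y\geq0$ on the support. The support therefore lies in $\X^{\ast\ast}=\X$.
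\end{proof}

\begin{remark}
The offset is essential to the theorem. With $\gamma=0$, the laws $P(\cdot\mid tz)$ form a convolution semigroup in $t$ and are infinitely divisible. An offset allows the small convolution powers to be skipped, and only large powers then need to be positive. The exponent $3/4$ in Step~3 is chosen to exceed $2/3$. This is what makes the regularizing noise strong enough in case (c).
\end{remark}

\subsection{Consequences for the Bellman Recursion}

By Proposition~\ref{prop:necessary}, every recursion of the form \eqref{eq:Phi} comes from a ridge map. Conversely, the recursion of any ridge map is reproduced to any accuracy by a stochastic control problem.

\begin{corollary}\label{cor:recursion}
Let Assumption~\ref{ass:control} hold, let $\theta\neq0$, and let $\psi$ be a ridge map on $\Oc$. Define $\Phi_\theta$ by \eqref{eq:Phi}, and suppose that \eqref{eq:rec} satisfies $\theta\lambda_k\in\Oc$ for $k<N$. For every $\varepsilon_0>0$, there is a noise model with the affine Bellman property whose optimal values satisfy
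\[
|J_k(x)-J_k(0)-\lambda_k^\top x|\leq\varepsilon_0\|x\|,\qquad x\in\X,\ k\leq N .
\]
Suppose, in addition, that $\bar\lambda-\Phi_\theta(\bar\lambda)\in\inte\X^\ast$ for some $\bar\lambda\in\X^\ast$ with $\theta\bar\lambda\in\Oc$. Then the noise can be chosen so that the time-average problem has a finite value and a stationary optimal policy.
\end{corollary}
\begin{proof}
Use the kernel of Theorem~\ref{thm:main}, with $\Q$ a compact neighborhood of the points $\theta\lambda_k$, $k<N$, and of $\theta\bar\lambda$ in the second case. For every $z$, its log moment-generating function is convex and tends to infinity at the boundary of $\widetilde\Oc$. It is therefore infinite outside $\widetilde\Oc$. Hence the effective domain is $\{\lambda\in\X^\ast:\theta\lambda\in\widetilde\Oc\}$, and on this set the Bellman maps are continuous and given by \eqref{eq:Phi} with the new risk map and offset.

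Since $\mathcal E$ is continuous on $\inte\Pc^\ast$, the new map $\widetilde\Phi_\theta$ converges to $\Phi_\theta$ uniformly on $\{\lambda\in\X^\ast:\theta\lambda\in\Q\}$ as the approximation improves. Induction on $k$ gives the first claim. For the second, $\bar\lambda\geq_{\X^\ast}\widetilde\Phi_\theta(\bar\lambda)$ eventually, and the results recalled in Section~II apply.
\end{proof}

\section{The PSD Cone and the Extremal Role of LEQG}

Theorem~\ref{thm:main} leaves much freedom in the choice of noise. We now show that this freedom is one-sided when the mean dynamics are those of linear-quadratic control.

As in \cite[Sec.~VI-A]{AL}, let $\X=\mathbb S_{\geq}^{n_x}$ and $\Pc=\mathbb S_{\geq}^{n_x+n_u}$. The state is the upper left block of $Z\in\Pc$, and $\mathcal E$ is the Schur complement. Put $M=[A~B]$. The noncentral Wishart noise obtained from Gaussian vectors with covariance $\Sigma$ has mean $MZM^\top$ plus a constant. Its risk map satisfies $\psi(\theta\Lambda)/\theta=M^\top\Lambda_{\theta,\Sigma}M$, where, for $\Lambda\succeq0$,
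\begin{equation}\label{eq:whittle}
\Lambda_{\theta,\Sigma}=\Lambda^{1/2}N^{-1}\Lambda^{1/2},\qquad N=I-2\theta\Lambda^{1/2}\Sigma\Lambda^{1/2}\succ0 .
\end{equation}
The corresponding map $\Phi^{\mathrm G}_\theta(\Lambda)=\mathcal E(c+M^\top\Lambda_{\theta,\Sigma}M)$ is the LEQG Riccati map.

\begin{theorem}\label{thm:psd}
Let $n_x\geq2$, and let $M$ have full row rank. Consider a kernel that is affine on a risk domain $\Oc$ and for which the next state $\mathsf W$ has mean $b+MZM^\top$. Then there is $\Sigma\succeq0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] For every symmetric $\Lambda$,
\[
\operatorname{Var}(\tr\Lambda\mathsf W\mid Z)=\operatorname{Var}(\tr\Lambda\mathsf W\mid0)+4\tr(MZM^\top\Lambda\Sigma\Lambda).
\]
\item[(ii)] For every $\theta\neq0$ and $\Lambda\succeq0$ with $\theta\Lambda\in\Oc$, the matrix $N$ in \eqref{eq:whittle} is positive definite, and
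\[
\psi(\theta\Lambda)/\theta\succeq M^\top\Lambda_{\theta,\Sigma}M .
\]
\item[(iii)] $b\succeq(n_x-1)\Sigma$.
\end{enumerate}
\end{theorem}

Statements (i) and (iii) are discrete-time counterparts of the diffusion and drift conditions in \cite{CFMT}. Statement (ii) is the main point. It compares the full risk maps, and Wishart noise attains it.

\begin{proof}
By Proposition~\ref{prop:necessary} and Lemma~\ref{lem:order}, $\psi$ is analytic, order convex, and order preserving. The assumption on the mean gives $D\psi(0)\Lambda=M^\top\Lambda M$. Hence $M^\top\Lambda M\preceq\psi(\Lambda)\preceq0$ for $\Lambda\preceq0$. Thus $\psi(\Lambda)$ annihilates $\ker M$ for $\Lambda\preceq0$, and by analyticity for all $\Lambda\in\Oc$. We may therefore write $\psi=M^\top\psi_0M$, where $\psi_0$ is analytic, order convex, and order preserving, with $\psi_0(0)=0$ and $D\psi_0(0)$ the identity.

The same argument, within the subspace $\{\Lambda:\Lambda\zeta=0\}$ for a vector $\zeta$, shows that
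\begin{equation}\label{eq:kernel}
\Lambda\in\Oc,\ \Lambda\zeta=0\quad\Longrightarrow\quad\psi_0(\Lambda)\zeta=0 .
\end{equation}
In particular, $\psi_0$ maps each multiple of $\xi\xi^\top$ in $\Oc$ to a multiple of $\xi\xi^\top$.

We first prove (i). Let $V(\Lambda)=D^2\psi_0(0)[\Lambda,\Lambda]\succeq0$, and let $\zeta\neq0$. By \eqref{eq:kernel}, the nonnegative quadratic form $\Lambda\mapsto\zeta^\top V(\Lambda)\zeta$ vanishes on the kernel of the surjection $\Lambda\mapsto\Lambda\zeta$. It therefore equals $4(\Lambda\zeta)^\top\Sigma_\zeta(\Lambda\zeta)$ for some $\Sigma_\zeta\succeq0$. Since $V(\xi\xi^\top)$ is a multiple of $\xi\xi^\top$, the number $\xi^\top\Sigma_\zeta\xi$ is the same for all $\zeta$ with $\xi^\top\zeta\neq0$. Hence $\Sigma_\zeta=\Sigma$ does not depend on $\zeta$, and $V(\Lambda)=4\Lambda\Sigma\Lambda$. Differentiating \eqref{eq:affine} twice gives (i).

We next prove (ii) for matrices of rank one. Fix orthonormal vectors $\xi$ and $\zeta$, which exist because $n_x\geq2$. Write $\psi_0(s\xi\xi^\top)=\varphi(s)\xi\xi^\top$ and $\sigma=2\xi^\top\Sigma\xi$. Then $\varphi$ is nondecreasing and $\varphi(s)=s+\sigma s^2+O(s^3)$, so $\varphi(s)$ has the sign of $s$. Fix $s\neq0$ with $s\xi\xi^\top\in\Oc$. The linear map $\mathcal L=D\psi_0(s\xi\xi^\top)$ preserves $\mathbb S_{\geq}^{n_x}$, and it has three further properties.
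\begin{itemize}
\item By the definition of $\varphi$, $\mathcal L(\xi\xi^\top)=\varphi'(s)\xi\xi^\top$.
\item The image of $s(\xi+\tau\zeta)(\xi+\tau\zeta)^\top$ under $\psi_0$ is a multiple of that matrix. Differentiating at $\tau=0$ gives $\mathcal L(\xi\zeta^\top+\zeta\xi^\top)=(\varphi(s)/s)(\xi\zeta^\top+\zeta\xi^\top)+\beta\xi\xi^\top$ for some $\beta\in\R$.
\item The function $\Lambda\mapsto\zeta^\top(\psi_0(\Lambda)-\Lambda)\zeta$ is nonnegative by convexity, and it vanishes at $s\xi\xi^\top$. Its derivative vanishes there, so $\zeta^\top\mathcal L(\Lambda)\zeta=\zeta^\top\Lambda\zeta$ for all $\Lambda$.
\end{itemize}
The compression of $\mathcal L\bigl((t\xi+\zeta)(t\xi+\zeta)^\top\bigr)$ to the span of $\xi$ and $\zeta$ is therefore
\[
\begin{bmatrix}t^2\varphi'(s)+O(t)&t\varphi(s)/s+O(1)\\t\varphi(s)/s+O(1)&1\end{bmatrix}\succeq0 .
\]
Taking the determinant and letting $t\to\infty$ yields
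\begin{equation}\label{eq:focus}
\varphi'(s)\geq\bigl(\varphi(s)/s\bigr)^2 .
\end{equation}
Thus $1/s-1/\varphi(s)$ is nondecreasing, with the value $\sigma$ at $s=0$. For $s>0$, this gives $\sigma s<1$ and $\varphi(s)\geq s/(1-\sigma s)$. For $s<0$, it gives $\varphi(s)\leq s/(1-\sigma s)$. In both cases, for any vector $\xi$ with $\theta\xi\xi^\top\in\Oc$,
\begin{equation}\label{eq:rankone}
2\theta\,\xi^\top\Sigma\xi<1,\qquad\frac{\psi_0(\theta\xi\xi^\top)}{\theta}\succeq\frac{\xi\xi^\top}{1-2\theta\,\xi^\top\Sigma\xi}.
\end{equation}

Now let $\Lambda\succeq0$ with $\theta\Lambda\in\Oc$. For a unit vector $v$, put $\xi=\Lambda^{1/2}v$. Then $\xi\xi^\top\preceq\Lambda$, so $\theta\xi\xi^\top\in\Oc$. By \eqref{eq:rankone}, $v^\top Nv=1-2\theta\xi^\top\Sigma\xi>0$, and hence $N\succ0$. The map $\Lambda\mapsto\psi_0(\theta\Lambda)/\theta$ is order preserving for either sign of $\theta$. Consequently, for every vector $y$,
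\[
\frac{y^\top\psi_0(\theta\Lambda)y}{\theta}\geq\max_{\|v\|=1}\frac{(y^\top\Lambda^{1/2}v)^2}{v^\top Nv}=y^\top\Lambda^{1/2}N^{-1}\Lambda^{1/2}y .
\]
This proves (ii).

We finally prove (iii). Use an orthonormal basis whose first vector is an arbitrary unit vector $\xi$. Choose $Z$ with $MZM^\top=t(I-\xi\xi^\top)$, linear in $t>0$. Partition $\mathsf W$ into the scalar $\mathsf W_{11}$, the column $\mathsf v$, and the block $\mathsf W_{22}$. Testing $\mathsf W\succeq0$ with the vector $(1,-\mathsf v/t)$ gives
\[
\xi^\top b\xi=\mathbb E[\mathsf W_{11}]\geq\frac2t\,\mathbb E\|\mathsf v\|^2-\frac1{t^2}\,\mathbb E[\mathsf v^\top\mathsf W_{22}\mathsf v].
\]
By \eqref{eq:affine}, all cumulants of $\mathsf W$ are $O(t)$. Moreover, $\mathbb E[\mathsf v]=O(1)$ and $\mathbb E[\mathsf W_{22}]=tI+O(1)$. By (i), each entry of $\mathsf v$ has variance $t\xi^\top\Sigma\xi+O(1)$. Hence
\[
\mathbb E\|\mathsf v\|^2=t(n_x-1)\xi^\top\Sigma\xi+O(1),\qquad\mathbb E[\mathsf v^\top\mathsf W_{22}\mathsf v]=t^2(n_x-1)\xi^\top\Sigma\xi+O(t).
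\]
Letting $t\to\infty$ proves (iii).
\end{proof}

\begin{corollary}\label{cor:psd}
Under the hypotheses of Theorem~\ref{thm:psd}, let $c\succ0$ and $\theta\neq0$. Then $\Phi_\theta(\Lambda)\succeq\Phi_\theta^{\mathrm G}(\Lambda)$ for all $\Lambda\succeq0$ with $\theta\Lambda\in\Oc$. Suppose that $\bar\Lambda\succeq\Phi_\theta(\bar\Lambda)$ for one such matrix $\bar\Lambda$, and let $\Lambda_\star$ be the limit of \eqref{eq:rec}. Then the LEQG Riccati equation has a solution $\Lambda^{\mathrm G}$ with $0\preceq\Lambda^{\mathrm G}\preceq\Lambda_\star$ and $N\succ0$. For $\theta>0$, the optimal time-average cost is at least $(n_x-1)\tr(\Sigma\Lambda^{\mathrm G})$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:psd}(ii), since $\mathcal E$ is order preserving. Hence $\Lambda_\star=\Phi_\theta(\Lambda_\star)\succeq\Phi^{\mathrm G}_\theta(\Lambda_\star)$. The results recalled in Section~II, applied to Wishart noise, give $\Lambda^{\mathrm G}$. For $\theta>0$, Jensen's inequality at $Z=0$ and Theorem~\ref{thm:psd}(iii) give
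\[
\Gamma_\theta(\Lambda_\star)\geq\tr(b\Lambda_\star)\geq(n_x-1)\tr(\Sigma\Lambda^{\mathrm G}).\qedhere
\]
\end{proof}

\begin{remark}
For $\theta>0$, the LEQG Riccati equation is the $H_\infty$ Riccati equation at the attenuation level $(2\theta)^{-1/2}$ \cite{GD,AL}. Under the hypotheses above, no exactly solvable noise with the same $\Sigma$ therefore has a fixed point $\Lambda\succeq0$, $\theta\Lambda\in\Oc$, beyond the $H_\infty$ threshold. The restriction $n_x\geq2$ cannot be dropped. On the half-line, Poisson noise has nonzero state-dependent variance and $\Oc=\R$, which contradicts the conclusion $N\succ0$. The role of two dimensions in \eqref{eq:focus} parallels the differential inequality for matrix monotone functions of order two \cite{Donoghue}.
\end{remark}

\section{Additional Examples}\label{sec:examples}

In both examples, $\Pc=\R_{\geq0}$. They extend to any $\Pc$ on replacing $z$ by $p^\top z$ with $p\in\Pc^\ast$.

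\subsection{Routing a Real-Valued Amount}

Let $L$ be the moment-generating function of a law on $\X$, finite on $\Oc$. For an integer $z$, the sum of $z$ independent copies has log moment-generating function $z\log L$. We ask whether $\log L$ can serve as a risk map when $z$ is real. Since $|L(\lambda+i\omega)|\leq L(\lambda)$, Theorem~\ref{thm:main} gives the answer: $\log L$ is a locally uniform limit of risk maps on $\Oc$ if and only if $L$ has no zeros in the tube over $\Oc$.

For instance, let $\X=\R^n_{\geq0}$. Suppose that a unit is routed to compartment $j$ with probability $q_j>0$ and leaves the system with probability $q_0=1-\sum_{j\geq1}q_j>0$. Then
\[
L(\lambda)=q_0(1+\rho(\lambda)),\qquad\rho(\lambda)=\sum_{j=1}^nq_je^{\lambda_j}/q_0 .
\]
If $\rho(\lambda)\geq1$ at some $\lambda\in\Oc$, then lowering all coordinates gives a point of $\Oc$ with $\rho=1$. Above this point, $L$ vanishes at $\omega=(\pi,\ldots,\pi)$. Hence $\log L$ is a limit of risk maps exactly when $\Oc\subseteq\{\rho<1\}$. Such a risk domain exists if and only if $q_0>1/2$.

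In that case, no approximation is needed. For real $z\geq0$, the Taylor coefficients of $(1+\rho)^z/(1-\rho)$ in $\rho$ are the partial sums of $\sum_k\binom zk$. These sums are nonnegative, because the terms are nonnegative up to $k=\lfloor z\rfloor+1$ and alternate with nonincreasing magnitude from there on. Therefore
\[
L(\lambda)^z\,\frac{1-\rho(0)}{1-\rho(\lambda)}
\]
is a moment-generating function on $\{\rho<1\}$ for every real $z\geq0$. Real powers of such products on the line are studied in \cite{LMM}.

For $n\geq2$, the state-dependent covariance of compartments $j\neq k$ is $-q_jq_kz$, which is negative. By the first part of the proof of Theorem~\ref{thm:main}, locally uniform convergence of ridge maps implies convergence of their derivatives. Example~\ref{ex:levy} then shows that this risk map is not even a limit of maps of the form \eqref{eq:levy}.

\subsection{Duals of Hyperbolicity Cones}

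Let $q$ be a homogeneous hyperbolic polynomial of degree $k$ whose closed hyperbolicity cone is the proper cone $\X^\ast$, with $q>0$ on its interior. Fix $e\in\inte\X^\ast$ with $q(e)=1$, and let $\Oc=e-\inte\X^\ast$. By G\aa rding's theory \cite{Garding}, $q$ is order preserving on $\X^\ast$, and for $\lambda\in\Oc$,
\[
q(e-\lambda-i\omega)=q(e-\lambda)\prod_{j=1}^k(1+i\tau_j)
\]
with real $\tau_j=\tau_j(\lambda,\omega)$.

First, $\psi(\lambda)=1-q(e-\lambda)^{1/k}$ is a ridge map. With $\vartheta_j=\arctan\tau_j$, condition (R2) reads
\[
\cos\Bigl(\frac1k\sum_j\vartheta_j\Bigr)\geq\prod_j(\cos\vartheta_j)^{1/k},
\]
which holds because $\log\cos$ is concave on $(-\pi/2,\pi/2)$. Theorem~\ref{thm:main} thus supplies exactly solvable noise with risk map arbitrarily close to $\psi$.

Second, $h(\lambda)=-\log q(e-\lambda)$ is itself a risk map. Here $h(\lambda+i\omega)-h(\lambda)=-\sum_j\log(1+i\tau_j)$ and $|\omega|_\lambda^2=\sum_j\tau_j^2$. Hence \eqref{eq:H1} and \eqref{eq:H2} hold with $a=1/2$, and $h\to\infty$ at the boundary of $\Oc$. If $|\omega|_\lambda\leq1$, then $e-\lambda\pm\omega\in\X^\ast$, so $\|\omega\|\leq C\|e-\lambda\|$. This is the required lower bound on the Hessian. By Lemma~\ref{lem:saddle} and the support argument in Step~5, $q(e-\lambda)^{-(t_0+z)}$ is the moment-generating function of a law on $\X$ for every $z\geq0$, where $t_0$ depends only on $n$.

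The positivity of such kernels for a large exponent was studied in \cite{SS}, conjectured in \cite{MSUZ}, and proved for elementary symmetric polynomials in \cite{KMS}. It appears here as a by-product, and no priority is claimed for it.

\section{Conclusion}

We determined the closure of the class of risk maps of affine noise with exponential moments on arbitrary proper cones. It is described by a sign condition and one frequency-domain inequality, and it contains models that lie outside the closure of the L\'evy--Khintchine class. On the PSD cone of order at least two, with linear-quadratic mean dynamics of full row rank, we showed that the LEQG Riccati map is the smallest Bellman map for a given state-dependent covariance. Two questions remain open. The first is which ridge maps are realized without approximation. The second is how small the offset can be for a given risk map, which would determine the least time-average cost compatible with a given recursion.

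\appendix[Proof of Lemma~\ref{lem:saddle}]

Let $t\geq t_1:=n/a$. By \eqref{eq:H2},
\begin{equation}\label{eq:decay}
|e^{th(\lambda+i\omega)}|\leq e^{th(\lambda)}(1+|\omega|_\lambda^2)^{-at}.
\end{equation}
The right-hand side is integrable in $\omega$, locally uniformly in $\lambda$. Hence $f$ is continuous, and it is real because $h$ is real on $\Oc$. Cauchy's theorem, applied in the complex direction of $\lambda$, gives
\begin{equation}\label{eq:shift}
f(y)=(2\pi)^{-n}\int_{\R^n}e^{th(\lambda+i\omega)-(\lambda+i\omega)^\top y}\,d\omega\qquad\text{for every }\lambda\in\Oc .
\end{equation}

Extend $h$ by $+\infty$ outside $\Oc$. Since $h\to\infty$ at the boundary, this is a closed convex function. Let $h^\ast$ be its convex conjugate, and let $\mathcal Y$ be the convex set on which $h^\ast$ is finite. The set $\mathcal Y$ contains the open set $\nabla h(\Oc)$.

Suppose first that $y/t\in\inte\mathcal Y$. Then $y=t\nabla h(\lambda)$ for some $\lambda\in\Oc$ \cite[Theorems~23.4 and~23.5]{Rockafellar}. Use this $\lambda$ in \eqref{eq:shift} and substitute $\omega=(tH_\lambda)^{-1/2}\xi$. This shows that $f(y)$ is a positive multiple of $\int F(\xi)\,d\xi$, where
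\[
F(\xi)=\exp\bigl(t[h(\lambda+i\omega)-h(\lambda)-i\nabla h(\lambda)^\top\omega]\bigr),\qquad|\omega|_\lambda=\|\xi\|/\sqrt t .
\]
By \eqref{eq:H1}, for $\|\xi\|\leq a\sqrt t$,
\[
F(\xi)=e^{-\|\xi\|^2/2+\vartheta},\qquad|\vartheta|\leq\frac{\|\xi\|^3}{a\sqrt t}.
\]
Since $(1+s/t)^t$ increases with $t$ for $s\geq0$, \eqref{eq:decay} gives
\[
|F(\xi)|\leq(1+\|\xi\|^2/t)^{-at}\leq(1+\|\xi\|^2/t_1)^{-n},
\]
which is integrable. Both bounds involve only $n$ and $a$. Therefore $\int F\to(2\pi)^{n/2}$ as $t\to\infty$, uniformly in $\lambda$ and in $h$. Hence there is $t_0=t_0(n,a)\geq t_1$ such that $f(y)>0$ whenever $t\geq t_0$ and $y/t\in\inte\mathcal Y$. By continuity, $f(y)\geq0$ when $y/t$ lies in the closure of $\mathcal Y$.

Suppose next that $y/t$ lies outside this closure. By separation, there is a vector $v$ with
\[
\sigma:=\sup_{y'\in\mathcal Y}v^\top y'<v^\top y/t .
\]
Since $h=h^{\ast\ast}$ and $h(0)=0$, we have $h(sv)\leq s\sigma$ for $s\geq0$. In particular, $sv\in\Oc$. Taking $\lambda=sv$ in \eqref{eq:shift}, and using \eqref{eq:decay} and the lower bound on the Hessian, we obtain
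\[
|f(y)|\leq C\det(H_{sv})^{-1/2}e^{s(t\sigma-v^\top y)}\leq C'(1+s)^ne^{s(t\sigma-v^\top y)} .
\]
Letting $s\to\infty$ gives $f(y)=0$. Thus $f\geq0$ everywhere.

Finally, by \eqref{eq:shift}, the nonnegative function $e^{\lambda^\top y}f(y)$ is the inverse Fourier transform of the continuous integrable function $\omega\mapsto e^{th(\lambda+i\omega)}$. It is therefore integrable, and its integral is the value of that function at $\omega=0$ \cite[Ch.~I, Corollary~1.26]{SW}. This value is $e^{th(\lambda)}$, which equals $1$ at $\lambda=0$. \hfill$\square$

\end{document}
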